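# Kernel Recursions for Fourier Neural Operators: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kim (2025) expresses the layer kernel and two susceptibilities of a random Fourier Neural Operator (FNO) as convolution series in the squared Taylor coefficients of the activation. We show that it cannot be proved as printed: the activations $z+z^3$ and $z-z^3$ contradict each of its three formulas, at every width. We then prove corrected formulas for the same three quantities, for every analytic activation with the required second moments. The Taylor coefficients are replaced by those of the Gaussian-smoothed activation, and each sum over compositions becomes one convolution power. The proof needs only the characteristic function of two Gaussian variables and a density argument. It also gives exact finite-width formulas on periodic domains, and short treatments of scale-invariant activations and residual connections.

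## 1 Introduction

### 1.1 Fourier Neural Operator

An FNO alternates Fourier multipliers with a pointwise activation (Li et al., 2021). A multiplier acts on each frequency separately, so the difficulty in following a spectrum through a random FNO lies in the activation. Earlier work gives a mean-field covariance recursion (Koshizuka et al., 2024) and a Gaussian process limit (de Souza et al., 2025). In both, the activation enters through a Gaussian expectation.

### 1.2 Effective Field Theory for Neural Networks

Effective theories of wide networks start from the fact that a layer is Gaussian once the preceding layer is fixed (Roberts et al., 2022; Hanin, 2022). Kim (2025) applies this approach to FNOs. Theorem 1 of that paper evaluates the Gaussian expectations by expanding the activation in a Taylor series and counting Wick contractions over channels and frequencies.

Expectations of this kind are classical. The spectrum of Gaussian noise after a nonlinear device was computed by Rice (1945) and Middleton (1948). The underlying expansion goes back to Mehler (1866), and its differential form is due to Price (1958). In learning theory it appears as the Hermite expansion of a dual activation (Daniely et al., 2016; Han et al., 2022). It has also been applied to spectra of random recurrent networks (Muscinelli et al., 2019).

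### 1.3 Contributions

We disprove Kim's Theorem 1 as printed (Proposition 1) and prove a corrected statement (Theorem 1). We know of no earlier correction.

The whole proof is in Appendix A. It applies the activation in position space, where only two scalar Gaussians are involved, and passes to frequencies in the last step. It needs no functional integrals, no counting of pairings and no convergent Taylor series. The last point matters for $\tanh$, whose Taylor series diverges on part of the range of a Gaussian.

One could also obtain the corrected formulas by combining the recursion of Koshizuka et al. with the Hermite calculus of Daniely et al. Our argument avoids the orthogonality relations, completeness theorem and recurrences of that calculus. Our one lemma is still Mehler's expansion, and testing it on exponentials is Rice's characteristic function method. We claim neither as new.

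## 2 Preliminaries

### 2.1 Stationary Fields

The domain is $\mathbb R^d$, the torus $(\mathbb R/2\pi\mathbb Z)^d$, or a regular periodic grid. We call the last two *periodic* and give them total mass one. Random fields are real and jointly measurable unless stated otherwise.

**Definition 1.** Two fields $A,B$ have *cross-spectrum* $\mu$, a finite complex measure on frequencies, if
$$\mathbb E[A(x)B(y)]=\int e^{if\cdot(x-y)}\,\mu(df).$$
When $A=B$, we call $\mu$ the *spectrum* and the field *stationary*.

On a periodic domain, Fubini's theorem gives $\mathbb E[\hat A(f)\overline{\hat B(f')}]=\delta_{ff'}\,\mu(f)$. On $\mathbb R^d$, Definition 1 is the meaning of the formal expression $\delta(f-f')\mu(f)$. We omit these diagonal factors. We write $\mu^{*k}$ for the $k$-fold convolution, with $\mu^{*0}=\delta_0$.

### 2.2 Neural Operator

**Definition 2.** For a fixed input $\mathbf u$ and a centered Gaussian lifting matrix $W$ with i.i.d. entries, set
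$$\mathcal Z^{(1)}=W\mathbf u,\qquad \mathcal Z^{(l+1)}=\mathcal R^{(l+1)}\big(\sigma(\mathcal Z^{(l)})\big).$$
Throughout, $Z$ denotes one channel of the field entering the $l$-th activation.

**Modeling assumptions and scope.**

**(A1) Fourier layers.** On $n$ input channels, $\widehat{(\mathcal RU)_i}(f)=\sum_{j=1}^n R_{ij}(f)\hat U_j(f)$.

**(A2) Initialization.** The weights are centered Gaussians with $\mathbb E|R_{ij}(f)|^2=C_R(f)/n$, where $C_R$ is bounded and even. They are independent apart from the constraint $R_{ij}(-f)=\overline{R_{ij}(f)}$. They are real when $f=-f$ and circularly symmetric otherwise.

**(A3) Second moments.** The fields $Z$, $\sigma(Z)$, $\sigma'(Z)$ and $Z\sigma'(Z)$ have second moments bounded in $x$.

The first two assumptions describe Kim's ensemble. The third says that the fields being correlated have finite variance. It is implicit in Kim (2025), and analyticity does not imply it, as $e^{z^4}-1$ shows. For stationary Gaussian $Z$ it holds whenever $\sigma'$ grows at most exponentially, which covers polynomials and $\tanh$.

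## 3 Effective Field Theory for Neural Operators

### 3.1 Correlators for Neural Operators

On a periodic domain, let $Z=(\mathcal RU)_i$, where $U$ has square-integrable channels and is independent of $\mathcal R$. Given $U$, the field $Z$ is linear in the Gaussian weights. By (A2),
$$\mathbb E[Z(x)Z(y)\mid U]=\sum_f\widetilde{\mathcal H}(f)e^{if\cdot(x-y)},\qquad \widetilde{\mathcal H}(f)=\frac{C_R(f)}{n}\sum_{j=1}^n|\hat U_j(f)|^2. \tag{1}$$
The sum converges by Parseval's identity. Thus, at every width, $Z$ is conditionally a centered stationary Gaussian field with spectrum $\widetilde{\mathcal H}$.

### 3.2 Running of Couplings

For real functions $\phi,\psi$, let $\langle\phi,\psi\rangle$ be the cross-spectrum of $\phi(Z)$ and $\psi(Z)$. On a periodic domain,
$$\langle\phi,\psi\rangle(f)=\mathbb E\Big[\widehat{\phi(Z)}(f)\,\overline{\widehat{\psi(Z)}(f)}\Big],$$
and this formula also defines the bracket when $Z$ is not stationary.

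Write $C=C_{R^{(l+1)}}$. The kernel, parallel susceptibility and reduced perpendicular susceptibility of Kim (2025, Section 3.2 and Appendix C) are
$$\mathcal K^{(l+1)}=C\langle\sigma,\sigma\rangle,\qquad \mathcal K^{(l)}\chi_\parallel=C\operatorname{Re}\langle z\sigma',\sigma\rangle,\qquad \tilde\chi_\perp=\langle\sigma',\sigma'\rangle. \tag{2}$$
The first is the mean of (1) for the next layer. We keep $\mathcal K^{(l)}$ on the left of the second because it can vanish outside the retained band.

Kim uses two descriptions of $Z$. In Section 3.2 of that paper, $Z$ is Gaussian with kernel $\mathcal K^{(l)}$, and (2) defines the infinite-width recursion. In its Appendix D, $Z$ is a Fourier layer of width $n$ applied to channels with kernel $\mathcal K^{(l)}$, so its spectrum is $C_{R^{(l)}}\mathcal K^{(l)}$. We write $\mathcal H$ for the spectrum of $Z$ and treat both descriptions.

## 4 Results: Three Representative Cases

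### 4.1 Analytic Activations

For $\sigma(z)=\sum_{k\ge1}\sigma_kz^k/k!$, Kim's Theorem 1 asserts
$$\mathcal K^{(l+1)}=C\sum_{k\ge1}\frac{\sigma_k^2P_k}{n^{k-1}k!},\qquad 
\mathcal K^{(l)}\chi_\parallel=C\sum_{k\ge1}\frac{\sigma_k^2P_k}{n^{k-1}(k-1)!},\qquad 
\tilde\chi_\perp=\sum_{k\ge1}\frac{\sigma_k^2P_{k-1}}{n^{k-1}(k-1)!}, \tag{3}$$
where
$$P_k=\sum_{m_1+\dots+m_r=k}m_1!\cdots m_r!\;\mathcal H^{*m_1}\cdots\mathcal H^{*m_r}.$$
Kim's Corollary 1 asserts the same on periodic domains, up to a volume factor.

**Proposition 1.** *Each identity in (3) is false, at every width and in the Gaussian limit. This holds whatever the normalization, the range of the sum in $P_k$, or the meaning of its products.*

*Proof.* On the circle, take $u(x)=\cos x$, $l=1$, and profiles that are positive at $f=\pm1$. Let $\sigma^\pm(z)=z\pm z^3$. These activations have the same $\sigma_k^2$, and neither $\mathcal K^{(1)}$ nor $\mathcal H$ depends on the activation. So (3) assigns them identical values.

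The field $Z$ is the lifted input, its image under a Fourier layer, or a Gaussian field with the covariance of either. In every case it contains only the frequencies $\pm1$. Hence $Z(x)=A\cos(x+\theta)$, where $A$ has all moments and is not almost surely zero.

The Fourier coefficient of $Z+aZ^3$ at $1$ is $\frac12e^{i\theta}(A+\frac34aA^3)$. The coefficient of $1\pm3Z^2$ at $0$ is $1\pm\frac32A^2$. Substitution in (2) gives
$$\begin{aligned}
\mathcal K^{(2)}_+(1)-\mathcal K^{(2)}_-(1)&=\tfrac34\,C(1)\,\mathbb EA^4,\\
\mathcal K^{(1)}(1)\big(\chi_{\parallel,+}(1)-\chi_{\parallel,-}(1)\big)&=\tfrac32\,C(1)\,\mathbb EA^4,\\
\tilde\chi_{\perp,+}(0)-\tilde\chi_{\perp,-}(0)&=6\,\mathbb EA^2.
\end{aligned}$$
All three differences are positive. ∎

Appendix D locates the error in the original derivation. To state the correction, let $V$ be the total mass of $\mathcal H$ and define the *smoothed Taylor coefficients*
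$$s_k=\frac{d^k}{dt^k}\Big|_{t=0}\mathbb E\,\sigma(X+t),\qquad X\sim N(0,V).$$
For $V=0$ they equal $\sigma^{(k)}(0)$. Appendix A proves the following.

**Theorem 1.** *Let $\sigma$ be real analytic, and assume (A3).*

*(a) If $Z$ is a centered stationary Gaussian field with spectrum $\mathcal H$, on any domain of Section 2.1, then*
$$\begin{aligned}
\mathcal K^{(l+1)}&=C\sum_{k\ge0}\frac{s_k^2}{k!}\,\mathcal H^{*k},\\
\mathcal K^{(l)}\chi_\parallel&=C\sum_{k\ge0}\frac{s_k\,(k s_k+Vs_{k+2})}{k!}\,\mathcal H^{*k},\\
\tilde\chi_\perp&=\sum_{k\ge0}\frac{s_{k+1}^2}{k!}\,\mathcal H^{*k}.
\end{aligned}\tag{4}$$
*The series converge absolutely in total variation.*

*(b) If $Z$ is the output of a Fourier layer of any finite width on a periodic domain, then the three quantities equal the expectations of the right sides of (4), evaluated at the random spectrum $\widetilde{\mathcal H}$ of (1). Here $V$ and $s_k$ are also computed from $\widetilde{\mathcal H}$.*

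For $\sigma^\pm$, the nonzero coefficients are $s_1=1\pm3V$ and $s_3=\pm6$. The two kernels therefore differ by $12V\,C\,\mathcal H$. So the failure of (3) is not special to one input or to the circle.

**Remark (dependence on width).** The factor $n^{-(k-1)}$ appears if spectra are summed over channels, since $n\mathcal H^{*k}=n^{-(k-1)}(n\mathcal H)^{*k}$. It does not mean that frequency coupling disappears at large width. For example, lift a scalar input to $n$ channels and apply a truncated Fourier layer. Then $\widetilde{\mathcal H}=T\mathcal H$, where $nT$ is chi-squared with $n$ degrees of freedom and $\mathcal H$ does not depend on $n$. For $\sigma(z)=z+z^2$, part (b) gives
$$\langle\sigma,\sigma\rangle(f)=2\Big(1+\frac2n\Big)\mathcal H^{*2}(f)\qquad\text{for }|f|>k_{\max}.$$

**Remark (stationarity).** If the lift enters the activation with no Fourier layer in between, no recursion in the spectrum alone can hold. The inputs $\cos x\pm\cos3x$ have the same $|\hat u|^2$, but their squares have coefficients $\frac34$ and $-\frac14$ at frequency $2$. Equation (9) in Appendix A covers this case.

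### 4.2 Scale-Invariant Activations

Let $\sigma(z)=\alpha z$ for $z\ge0$ and $\sigma(z)=\beta z$ for $z<0$. Appendix B recovers the Gaussian formulas of Kim's Theorem 2, which are instances of the arc-cosine kernels (Cho and Saul, 2009).

**Theorem 2.** *Let $Z$ be a centered stationary Gaussian field with covariance $V\rho(x-y)$, where $V>0$ and $\rho(0)=1$. Then $\langle\sigma,\sigma\rangle$ and $\tilde\chi_\perp$ are the measures whose inverse Fourier transforms are, respectively,*
$$\frac{(\alpha-\beta)^2V}{4\pi}\Big(2\sqrt{1-\rho^2}+\rho(\pi+2\arcsin\rho)\Big)+\alpha\beta V\rho$$
*and*
$$(\alpha-\beta)^2\Big(\frac14+\frac{\arcsin\rho}{2\pi}\Big)+\alpha\beta.$$
*Moreover, $\mathcal K^{(l)}\chi_\parallel=\mathcal K^{(l+1)}$, and $\langle\sigma,\sigma\rangle$ has total mass $(\alpha^2+\beta^2)V/2$.*

The mass identity concerns the kernel before multiplication by $C$.

### 4.3 Architecture with Residual Connection

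Now let $\mathcal Z^{(l+1)}=\mathcal R^{(l+1)}(\sigma(\mathcal Z^{(l)}))+\tilde\gamma\mathcal Z^{(l)}$, and put $\gamma=\tilde\gamma^2$. Appendix C proves the following.

**Theorem 3.** *On a periodic domain, under (A1)–(A3),*
$$\mathcal K^{(l+1)}=C\langle\sigma,\sigma\rangle+\gamma\mathcal K^{(l)},\qquad 
\mathcal K^{(l)}\chi_\parallel=C\operatorname{Re}\langle z\sigma',\sigma\rangle+\gamma\mathcal K^{(l)}.$$
*Let $\eta$ be a perturbation independent of the network, whose channels are stationary with spectrum $\mathcal K_\eta$. Its image under the linearized layer has mean squared Fourier coefficients*
$$C\cdot\big(\langle\sigma',\sigma'\rangle*\mathcal K_\eta\big)+\gamma\mathcal K_\eta.$$

For stationary Gaussian $Z$, the brackets are the series in (4). For Gaussian $Z$ carrying a nonstationary lift through the skip connections, they are given by (9). The term $2\tilde\gamma\sigma_1$ in Kim's Theorem 3 does not occur.

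## 5 Conclusion

The kernel and susceptibilities of a random FNO do admit convolution series, as Kim (2025) proposed. Their coefficients come from the smoothed activation, and width enters through the fluctuations of the spectrum (1). Criticality conditions computed from (3) should be recomputed from (4). We have not repeated the experiments of that paper and make no claim about its training results.

## Appendix A. Proof of Theorem 1

Fix $V>0$ and $X\sim N(0,V)$. Let $L^2$ be the space of complex functions with $\|\phi\|^2=\mathbb E|\phi(X)|^2<\infty$. Shifting the Gaussian density gives
$$m_\phi(t):=\mathbb E\,\phi(X+t)=\mathbb E\big[\phi(X)\,e^{tX/V-t^2/(2V)}\big]. \tag{5}$$
Since $X$ has all exponential moments, Cauchy–Schwarz justifies differentiating the last expression any number of times. Thus $[\phi]_k:=m_\phi^{(k)}(0)$ is the inner product of $\phi$ with a polynomial. In particular, it is continuous in $\phi\in L^2$.

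**Lemma 1 (Mehler's expansion).** *Let $X,Y$ be centered and jointly Gaussian, with variances $V$ and covariance $c$. For $\phi,\psi\in L^2$,*
$$\mathbb E\big[\phi(X)\overline{\psi(Y)}\big]=\sum_{k\ge0}[\phi]_k\overline{[\psi]_k}\,\frac{c^k}{k!},\qquad 
\sum_{k\ge0}\big|[\phi]_k[\psi]_k\big|\frac{V^k}{k!}\le\|\phi\|\,\|\psi\|. \tag{6}$$

*Proof.* Take $\phi(z)=e^{iaz}$ and $\psi(z)=e^{ibz}$ with $a,b$ real. Then $[\phi]_k=(ia)^ke^{-Va^2/2}$, and both sides of the identity equal $e^{-V(a^2+b^2)/2}e^{abc}$. So the identity holds on the span of these exponentials.

This span is dense in $L^2$. Indeed, if $g$ is orthogonal to it, then $g$ times the Gaussian density is integrable and has zero Fourier transform, so $g=0$.

The case $Y=X$ says that $\phi\mapsto\big([\phi]_k\sqrt{V^k/k!}\big)_{k\ge0}$ is an isometry from the span into $\ell^2$. Its extension to $L^2$ is given by the same formula, because each $[\phi]_k$ is continuous. Cauchy–Schwarz now gives the inequality in (6). Since $|c|\le V$, both sides of the identity are bounded sesquilinear forms on $L^2$. They agree on a dense subspace, hence everywhere. ∎

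*Proof of Theorem 1.* (a) If $V=0$, then $Z=0$, only the terms with $k=0$ remain, and (4) is immediate. Suppose $V>0$.

The covariance of $Z(x)$ and $Z(y)$ is $c=\int e^{if\cdot(x-y)}\mathcal H(df)$, so
$$c^k=\int e^{if\cdot(x-y)}\mathcal H^{*k}(df).$$
For real $\phi,\psi\in L^2$, Lemma 1 therefore gives
$$\langle\phi,\psi\rangle=\sum_{k\ge0}\frac{[\phi]_k[\psi]_k}{k!}\,\mathcal H^{*k}. \tag{7}$$
Here $\mathcal H^{*k}$ has mass $V^k$. The inequality in (6) thus gives absolute convergence in total variation, which justifies exchanging the sum and the integral.

It remains to find the coefficients of $\sigma'$ and $z\sigma'$. By (5), $\mathbb E|\sigma'(X+t)|$ is locally bounded in $t$. Fubini's theorem then gives $m_\sigma(t)-m_\sigma(0)=\int_0^tm_{\sigma'}$, so $m_{\sigma'}=m_\sigma'$. Differentiating (5) once gives $Vm_\phi'(t)=\mathbb E[X\phi(X+t)]$. With $\phi=\sigma'$, this yields
$$m_{z\sigma'}(t)=\mathbb E[(X+t)\sigma'(X+t)]=Vm_\sigma''(t)+t\,m_\sigma'(t).$$
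Taking $k$ derivatives at zero,
$$[\sigma]_k=s_k,\qquad[\sigma']_k=s_{k+1},\qquad[z\sigma']_k=ks_k+Vs_{k+2}. \tag{8}$$
Substituting (7) and (8) into (2) proves (4).

(b) Condition on $U$. By (1) and (A3), part (a) applies almost surely. By (6), the total variations of the terms of (7) sum to at most $\frac12\mathbb E[\phi(Z(0))^2+\psi(Z(0))^2\mid U]$. This is integrable by (A3), so we may take expectations term by term. ∎

**Two extensions.** When $V>0$, the proof needs only (A3) and local absolute continuity of $\sigma$.

Also, let $Z$ be any centered Gaussian field, with covariance $c(x,y)$ and variance $v(x)$. Applying Lemma 1 to $Z(x)/\sqrt{v(x)}$ and $Z(y)/\sqrt{v(y)}$ and rescaling gives
$$\mathbb E[\phi(Z(x))\psi(Z(y))]=\sum_{k\ge0}[\phi]_{k,v(x)}\,[\psi]_{k,v(y)}\,\frac{c(x,y)^k}{k!}, \tag{9}$$
where the second subscript is the smoothing variance. If either variance vanishes, only the term $k=0$ is kept. On a periodic domain, integrating (9) against $e^{-if\cdot(x-y)}$ gives $\langle\phi,\psi\rangle(f)$.

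## Appendix B. Proof of Theorem 2

Represent $X=Z(x)$ and $Y=Z(y)$ as projections of an isotropic planar Gaussian onto unit vectors at angle $\arccos\rho$. Both are positive on a wedge of angle $\pi-\arccos\rho$. This gives Sheppard's classical formula
$$\mathbb P(X>0,\,Y>0)=\frac14+\frac{\arcsin\rho}{2\pi}.$$
Since $\sigma'=\beta+(\alpha-\beta)\mathbf 1_{z>0}$ almost everywhere, $\mathbb E[\sigma'(X)\sigma'(Y)]$ is the second expression in the theorem.

By (6) and (8), $F(c)=\mathbb E[\sigma(X)\sigma(Y)]$ is continuous on $[-V,V]$. In the interior it satisfies Price's identity $F'(c)=\mathbb E[\sigma'(X)\sigma'(Y)]$. Also,
$$F(0)=(\mathbb E\,\sigma(X))^2=\frac{(\alpha-\beta)^2V}{2\pi}.$$
Integrating from $0$ to $V\rho$ gives the first expression. Its value at $\rho=1$ is the total mass. Finally, $z\sigma'=\sigma$ gives $\mathcal K^{(l)}\chi_\parallel=\mathcal K^{(l+1)}$. ∎

## Appendix C. Proof of Theorem 3

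Let $A,A',B,B'$ be square-integrable vector fields, jointly independent of $\mathcal R$. The weights are centered, so terms linear in $\mathcal R$ have mean zero. By (A2), at each frequency,
$$\mathbb E\Big[\widehat{(\mathcal RA+\tilde\gamma B)_i}\;\overline{\widehat{(\mathcal RA'+\tilde\gamma B')_i}}\Big]
=\frac Cn\sum_j\mathbb E\big[\hat A_j\overline{\hat A'_j}\big]+\gamma\,\mathbb E\big[\hat B_i\overline{\hat B'_i}\big].$$

The output of the layer corresponds to $(A,B)=(\sigma(\mathcal Z),\mathcal Z)$. Its linearization in a direction $\eta$ corresponds to $(\sigma'(\mathcal Z)\eta,\eta)$. The channels of $\mathcal Z$ are identically distributed.

Pairing the output with itself gives the kernel. Pairing it with the linearization in the direction $\eta=\mathcal Z$, and taking real parts, gives $\mathcal K^{(l)}\chi_\parallel$.

For the last claim, pair the linearization with itself. By independence, the two-point function of $\sigma'(\mathcal Z_j)\eta_j$ is
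$$\mathbb E[\sigma'(Z(x))\sigma'(Z(y))]\sum_g\mathcal K_\eta(g)e^{ig\cdot(x-y)}.$$
Its integral against $e^{-if\cdot(x-y)}$ is $(\langle\sigma',\sigma'\rangle*\mathcal K_\eta)(f)$. ∎

## Appendix D. On the Original Derivation

Kim's Lemma 2 treats convolution powers of different orders as orthogonal, by discarding contractions of $R$ with $R$. The reality constraint in (A2), however, gives
$$\mathbb E[R_{ij}(f)R_{ij}(-f)]=C_R(f)/n.$$
These contractions survive at every width. In position space they produce terms such as $\mathbb E[XY^3]=3Vc$, which is what Proposition 1 detects. Passing from $\sigma_k$ to $s_k$ accounts for them.

The unsmoothed coefficients are correct for a different model, in which $Z$ is a circular complex Gaussian field. There $\mathbb E\,e^{aX+b\overline Y}=e^{abc}$ with $c=\mathbb E[X\overline Y]$. Comparing coefficients gives $\mathbb E[X^j\overline Y^k]=\delta_{jk}\,k!\,c^k$. For polynomial $\sigma$, the formulas (4) then hold with $s_k$ replaced by $\sigma_k$ and the term $Vs_{k+2}$ deleted. The result is (3) with each $P_k$ replaced by $\mathcal H^{*k}$ and the powers of $n$ removed.
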